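# Distributions of terminal wealth under restricted information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the laws that a trading gain can have when the trader does not see the price, but only a Brownian motion whose correlation with it is at most $\rho<1$ in absolute value. For observable coefficients and a bounded mean-variance tradeoff we show that every such law, apart from an atom at zero, has a density holomorphic in the double sector $|\mathrm{Im}\,z|<\sqrt{1-\rho^2}\,|\mathrm{Re}\,z|$. This sector cannot be enlarged. For constant coefficients we prove a converse of Skorokhod embedding type. A law with polynomial tails of order greater than one, which is analytic near zero, is attainable for some $\rho<1$ if and only if its density has comparable left and right tails, continues holomorphically with the same order of decay, and satisfies Dybvig's budget condition (strictly, if there is a drift). Without drift we also find the best constant in the inequality between the $k$-th moments of gains and losses, $k>1$.

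## 1. Introduction

Let $\mathcal G=(\mathcal G_t,\ t\in[0,T])$ be the filtration of observable events, let $w$ be a $\mathcal G$-Brownian motion and let $w^\perp$ be another Brownian motion. The return of the traded asset is

$$dS_t=\theta_t\,dt+\varrho_t\,dw_t+\sqrt{1-\varrho_t^2}\,dw^\perp_t. \tag{1.1}$$

It is adapted to the filtration $\mathcal F$ generated by $\mathcal G$ and $w^\perp$. An observable volatility can be absorbed in the strategy, so we omit it. Let $\Pi(\mathcal G)$ be the class of all $\mathcal G$-predictable $\pi$ with $\int_0^T\pi_t^2dt<\infty$ a.s. No admissibility is required. The terminal wealth is the initial capital plus the gain

$$X=X^\pi=\int_0^T\pi_t\,dS_t .$$

We call a law *attainable* if it is the law of $X^\pi$ for some $\pi\in\Pi(\mathcal G)$. Our problem is to describe the attainable laws.

Quadratic hedging with unobserved prices was studied in the martingale case by Di Masi, Platen and Runggaldier [6] and Schweizer [19]. Mania, Tevzadze and Toronjadze [14], [15] allowed a drift and solved the problem by backward equations and by a linear martingale equation. The model (1.1) is their diffusion model. Exponential and power utilities were treated in [13] and [3], terminal constraints in [12], and absence of arbitrage in [4]. These works do not identify the set of attainable laws, over which every law-invariant criterion is optimized.

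For constant coefficients the two extreme cases are classical. If $\varrho=1$, every law is attainable (Dudley [7]). If the gain is required to be a martingale under the pricing measure, the answer is given by Skorokhod's embedding theorem (see [16]) and, with a drift, by Dybvig's price bounds [8]. If $\varrho=\theta=0$, one obtains the scale mixtures of normal laws, characterized by Schoenberg [18]. In between, for $\theta=0$, one has to embed a law in a Brownian motion while watching only a correlated one. We have not found this problem in the literature.

We use the following conditions on the market:

A) $w^\perp$ is independent of $\mathcal G_T$, and $\theta,\varrho$ are $\mathcal G$-predictable;

B) $|\varrho_t|\le\rho$ and $\int_0^T\theta_t^2dt\le K$ for constants $\rho\in(0,1)$ and $K$;

C) $\theta_t\equiv\theta$ is constant and $\varrho_t\equiv\rho\in(0,1)$.

For a law $\mu$ put $\Psi(r)=\mu(\{|y|>r\})$. We use two conditions on $\mu$:

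D) $\Psi>0$ and, for some $1<\alpha\le\beta$ and $c,C>0$,
$$c\lambda^{-\beta}\le\Psi(\lambda r)/\Psi(r)\le C\lambda^{-\alpha},\qquad r,\lambda\ge1;$$

E) in a neighbourhood of zero $\mu$ has a real-analytic density.

Let $Z$ be a standard normal variable, with distribution function $\Phi$, and let $F_\mu^{-1}$ be the quantile function of $\mu$. Set

$$R(y)=\sqrt{1+y^2},\qquad \ell(y)=\frac{\Psi(R(y))}{R(y)},\qquad c_\mu(a)=E\,F_\mu^{-1}(\Phi(Z+a)),$$

$$\Gamma_\rho=\{|\mathrm{Im}\,z|<\sqrt{1-\rho^2}\,|\mathrm{Re}\,z|\},\qquad \Sigma_\eta=\{|\mathrm{Im}\,z|<\eta R(\mathrm{Re}\,z)\}.$$

Our main result, proved in sections 3 and 4, is the following.

**Theorem.** *1) Under A) and B), every attainable law is the sum of a possible atom at zero and a measure whose density extends holomorphically to $\Gamma_\rho$. Under A) and C), each nonzero boundary point of $\Gamma_\rho$ is a singular point of some attainable density.*

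*2) Assume A) and C), and let $\mu$ satisfy D) and E). Then $\mu$ is attainable for some $\rho\in(0,1)$ if and only if the following two conditions hold.*

*(a) $\mu$ has a density $p$ which extends holomorphically to some $\Sigma_\eta$, and for some $c,C>0$*
$$p(y)\ge c\,\ell(y)\quad(y\in\mathbb R),\qquad |p(z)|\le C\,\ell(\mathrm{Re}\,z)\quad(z\in\Sigma_\eta).$$

*(b) Either $\theta=0$ and $\mu$ is centered, or $\theta\ne0$ and*
$$c_\mu(-|\theta|\sqrt T)<0<c_\mu(|\theta|\sqrt T).$$

*In this case $\mu$ is attainable for every $\rho<1$ sufficiently close to $1$.*

Condition (b) is the budget condition of complete information, with strict inequalities. So, within the class D), E), the additional requirements imposed by imperfect observation are analyticity and the balance of the two tails. No regularity of the strategy is assumed in part 1). In part 2) the law is attained exactly.

In section 5 we take $\theta=0$ and bound the asymmetry of gains and losses for a given $\rho$, with the best constants. We do not determine the smallest possible $\rho$ for a general law, and we do not characterize attainable laws outside the class D), E).

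## 2. Main definitions and auxiliary facts

Conditions A) and B) are assumed throughout. We write $\bar\rho=\sqrt{1-\rho^2}$, $\kappa=\rho^2/\bar\rho^2$ and $g_v(z)=(2\pi v)^{-1/2}e^{-z^2/2v}$. Note that $|g_v(y+iy')|=g_v(y)e^{y'^2/2v}$. The letters $c,C$ denote positive constants which may change from line to line.

For $\pi\in\Pi(\mathcal G)$ let

$$M_t=\int_0^t\pi_u\varrho_u\,dw_u,\qquad m=M_T+\int_0^T\pi_t\theta_t\,dt,\qquad v=\int_0^T\pi_t^2(1-\varrho_t^2)\,dt .$$

The first assertion below is the mixing formula familiar from stochastic volatility models [17].

**Lemma 2.1.** *Given $\mathcal G_T$, the gain $X$ is normal with mean $m$ and variance $v$. With $L=\sqrt K/\bar\rho$,*

$$\langle M\rangle_T\le\kappa v,\qquad |m-M_T|\le L\sqrt v. \tag{2.1}$$

*Moreover, $P(\sqrt v>r)\le C\,P(|X|>r)$ for all $r>0$.*

*Proof.* The conditional law is given by A), and (2.1) by B) and the Cauchy–Schwarz inequality. For fixed $m,v$ we have $P(|m+\sqrt vZ|>r)\ge P(\sqrt v|Z|>r)$, which is at least $P(|Z|>1)$ if $\sqrt v>r$. ∎

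Since $X=0$ on $\{v=0\}$, the law of $X$ is $P(v=0)\delta_0+p(y)dy$, where

$$p(z)=E[g_v(z-m);\,v>0]. \tag{2.2}$$

We recall two known results. The first is the good-$\lambda$ inequality (see [2]), here in the form given by Bernstein's inequality applied after $|M|$ reaches $r$. With $M^*=\sup_t|M_t|$,

$$P(M^*>2r,\ \langle M\rangle_T\le\delta^2r^2)\le2e^{-1/(2\delta^2)}P(M^*>r). \tag{2.3}$$

The second is the $L^k$ theory of linear backward equations [10, section 5]. Let $\theta$ be constant and $1<k<\infty$. Every $\mathcal F^w_T$-measurable $\xi\in L^k$ has a unique representation

$$\xi=\xi_0+\int_0^T\pi_t(\theta\,dt+dw_t),\qquad \Big\|\Big(\int_0^T\pi_t^2dt\Big)^{1/2}\Big\|_k\le C_k\|\xi\|_k, \tag{2.4}$$

and $\xi_0=E[\xi e^{-\theta w_T-\theta^2T/2}]$.

Whenever D) is assumed, we fix $\alpha'\in(1,\alpha)$ and $\beta'>\beta$.

**Lemma 2.2.** *Assume D). If $V\ge0$ and $P(V>r)\le C\Psi(r)$ for $r\ge1$, then*

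$$E[(V/r)^{\alpha'};V>r]+E[(V/r)^{\beta'};V\le r]\le C\Psi(r),\qquad r\ge1 .$$

*Proof.* Split according to $2^jr<V\le2^{j+1}r$. By D), the contribution of this set is at most $C2^{j(\alpha'-\alpha)}\Psi(r)$ for $j\ge0$, and at most $C2^{j(\beta'-\beta)}\Psi(r)$ for $j<0$. ∎

**Remark 2.1.** Under C) we use two devices.

First, the trader can stay out of the market on an interval $[0,t_0]$ and extract countably many independent random variables from $w$ on this interval. Strategies which use only such variables and the later increments of $w$ can be chosen at random. Hence countable mixtures of their laws are attainable.

Second, let $\psi$ be a deterministic function on $(t_1,t_2]$ with $\int\psi=0$ and $\int\psi^2=1$, and let $a\ge0$ be $\mathcal G_{t_1}$-measurable. We call the position $\sqrt a\,\psi$ a *neutral step of variance $a$*. Its gain is $\sqrt a(\rho Z_1+\bar\rho Z_2)$. Here $Z_1,Z_2$ are independent standard normal variables, independent of $\mathcal F_{t_1}$, and $Z_1$ is observed at time $t_2$.

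## 3. Analyticity and necessary conditions

**Proposition 3.1.** *The function (2.2) is holomorphic in $\Gamma_\rho$. For $\eta<\bar\rho$ there is a constant $C$, independent of $\pi$, such that*

$$|p(y+iy')|\le C/|y|,\qquad |y'|\le\eta|y|,\quad y\ne0 .$$

*Proof.* Replacing $\pi$ by $-\pi$, we may take $y>0$. Choose $\varepsilon>0$ with $2c:=\bar\rho^2-(1+\varepsilon)\eta^2>0$. For $a>0$ put $\lambda=\bar\rho^2y/a$. On the event $B_a=\{a/(1+\varepsilon)<v\le a\}$ we use the inequality

$$-\frac{(y-m)^2}{2v}\le-\lambda(y-m)+\frac{\lambda^2v}2,$$

together with (2.1) and $1+\kappa=\bar\rho^{-2}$. This gives

$$\frac{y'^2-(y-m)^2}{2v}\le\Big(\lambda M_T-\frac{\lambda^2}2\langle M\rangle_T\Big)-\frac{cy^2}a+\frac{Ly}{\sqrt a}.$$

The exponential of the bracket has expectation at most one. Hence

$$E[|g_v(y+iy'-m)|;B_a]\le Ca^{-1/2}\exp(-cy^2/a+Ly/\sqrt a).$$

Summing over $a=y^2(1+\varepsilon)^j$, $j\in\mathbb Z$, we get $E[|g_v(y+iy'-m)|;v>0]\le C/y$. By the mean value inequality, the supremum of $|g_v(z-m)|I_{\{v>0\}}$ over a compact subset of $\Gamma_\rho$ is then integrable. So $p$ is holomorphic. ∎

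**Proposition 3.2.** *Assume C) and let $z_0=y_0\pm i\bar\rho y_0$, $y_0\ne0$. Some attainable density has no holomorphic continuation to a neighbourhood of $z_0$.*

*Proof.* For $t\le1/2$ make a neutral step of variance $t$ and observe $b=\sqrt tZ_1$. Stop if $b\in I_t=[\rho y_0,\rho y_0+t^2]$. Otherwise make a second neutral step, of variance $1-t$. The resulting density is the entire function

$$p_t(z)=\int_{I_t}g_t(b)g_{\bar\rho^2t}(z-\rho b)\,db+\int_{\mathbb R\setminus I_t}g_t(b)g_{\bar\rho^2t+1-t}(z-\rho b)\,db .$$

The second integral is locally bounded in $z$, uniformly in $t$. In the first one the integrand varies by a factor $1+O(t)$. At $z=y_0+iy'$ the modulus of the first integral is therefore asymptotic to

$$\frac t{2\pi\bar\rho}\exp\Big(\frac{y'^2/\bar\rho^2-y_0^2}{2t}\Big).$$

Thus the family $(p_{1/n})_{n\ge2}$ is unbounded in every disc centered at $z_0$.

Suppose that every attainable density continues to $z_0$. By Remark 2.1 so does $f_a=\sum_na_np_{1/n}$, for every real sequence $a\in\ell^1$. Let $E_j$ be the set of $a$ for which $f_a$ continues to the disc $|z-z_0|<1/j$ and is bounded there by $j$. These sets are convex and symmetric, and those with large $j$ cover $\ell^1$. They are closed by Proposition 3.1 and Montel's theorem. By Baire's theorem one of them contains a ball centered at zero. Then $(p_{1/n})$ is bounded in the corresponding disc, a contradiction. ∎

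Part 1) of the Theorem is proved. We turn to the tails.

**Proposition 3.3.** *Let the law of $X$ satisfy D). There are $\eta,c,C>0$ such that for $r=|y|\ge1$ and $|y'|\le\eta r$*

$$p(y)\ge c\,\Psi(r)/r,\qquad |p(y+iy')|\le C\,\Psi(r)/r .$$

*Proof.* By Lemma 2.1, $P(\sqrt v>r)\le C\Psi(r)$. Put $u_j=P(M^*>2^j)/\Psi(2^j)$. From (2.1), (2.3) and D),

$$u_{j+1}\le Ce^{-1/(2\delta^2)}u_j+C_\delta,\qquad j\ge0 .$$

Taking $\delta$ small we see that $(u_j)$ is bounded. Hence $V=M^*+(1+L)\sqrt v$, which dominates $|m|+\sqrt v$, satisfies $P(V>r)\le C\Psi(r)$.

If $L\lambda\le1/4$, the conditions $|m|>r/2$ and $v\le\lambda^2r^2$ imply $M^*>r/4$. Applying (2.3) at the level $r/8$ we obtain

$$P(|m|>r/2,\ v\le\lambda^2r^2)\le Ce^{-c_1/\lambda^2}\Psi(r),\qquad c_1=\frac1{128\kappa}. \tag{3.1}$$

After enlarging $C$, this holds for all $\lambda\in(0,1]$.

Take $\eta\le1/4$ with $2\eta^2<c_1$, and let $z=y+iy'$. On $\{|m|\le r/2\}$ we have

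$$|g_v(z-m)|\le v^{-1/2}e^{-3r^2/(32v)}\le Cr^{-1}\min\big(1,(\sqrt v/r)^{\beta'}\big).$$

By Lemma 2.2 this event contributes at most $C\Psi(r)/r$ to $|p(z)|$. On $\{|m|>r/2\}$ we use $|g_v(z-m)|\le v^{-1/2}e^{\eta^2r^2/2v}$. The part $v>r^2$ contributes at most $C\Psi(r)/r$. By (3.1), the part $4^{-j-1}r^2<v\le4^{-j}r^2$ contributes at most

$$C\,2^j\exp\big((2\eta^2-c_1)4^j\big)\Psi(r)/r .$$

Summation over $j\ge0$ gives the upper bound.

For the lower bound write

$$\Psi(r)\le P(\sqrt v>\lambda r)+P(|m|>r/2,\ \sqrt v\le\lambda r)+P(|X-m|>r/2,\ \sqrt v\le\lambda r).$$

The last term is at most $CE[(\sqrt v/r)^{\beta'+1};\sqrt v\le\lambda r]\le C\lambda\Psi(r)$. With (3.1) it follows that $P(\sqrt v>\lambda r)\ge\Psi(r)/2$ for a small $\lambda$ independent of $r$. For a large $\Lambda$, D) gives $P(V>\Lambda r)\le\Psi(r)/4$. So the event $\{\sqrt v>\lambda r,\ V\le\Lambda r\}$ has probability at least $\Psi(r)/4$. On this event $g_v(\pm r-m)\ge c/r$. ∎

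**Proposition 3.4.** *Under C), an attainable law which satisfies D) and has no atom at zero satisfies (b).*

*Proof.* Let $W=\rho w+\bar\rho w^\perp$ and $dQ=e^{-\theta W_T-\theta^2T/2}dP$. Under $Q$ the process $S-S_0$ is an $\mathcal F$-Brownian motion. By Lemmas 2.1 and 2.2, $\sqrt v\in L^{\alpha'}(P)\subset L^1(Q)$. Hence $\int\pi\,dS$ is a $Q$-martingale and $E^QX=0$. This settles the case $\theta=0$.

Let $\theta\neq0$. Since $c_\mu(a)=E[F_\mu^{-1}(\Phi(Z))e^{aZ-a^2/2}]$, the Hardy–Littlewood inequality gives

$$c_\mu(-|\theta|\sqrt T)\le E^QX\le c_\mu(|\theta|\sqrt T).$$

Equality is possible only if $X$ is a monotone function of $W_T$. In that case $E^Q(X|\mathcal F_t)=u(t,W_t)$ with $u$ smooth for $t<T$, and $\pi_t=\partial_yu(t,W_t)$ a.e. But $\pi_t$ is $\mathcal G_T$-measurable, while $W_t$ is a nondegenerate normal variable given $\mathcal G_T$. So $\partial_yu(t,\cdot)$ is constant for almost every $t$. Then $\pi$ is deterministic and $X$ is normal, contrary to D). ∎

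*Proof of necessity in part 2).* By E) there is no atom at zero, so (b) holds and $v>0$ a.s. The function $p$ is positive and continuous on $\mathbb R\setminus\{0\}$. Near zero it coincides with the analytic density given by E), whose value at zero is at least $Eg_v(m)>0$ by Fatou's lemma. Thus the density is positive on $\mathbb R$, and holomorphic on the union of $\Gamma_\rho$ and a disc centered at zero. For small $\eta$, the part of $\Sigma_\eta$ with $|\mathrm{Re}\,z|\le1$ is relatively compact in this union. On the remaining part we apply Proposition 3.3. This gives (a). ∎

## 4. Construction of a strategy with a given law

In this section C) holds, $\Psi$ satisfies D), and $0<\eta\le1/4$. For $f$ holomorphic in $\Sigma_\eta$ and real on $\mathbb R$ put

$$\|f\|_\eta=\sup_{z\in\Sigma_\eta}|f(z)|/\ell(\mathrm{Re}\,z).$$

We first show that every small perturbation, in this norm, of a certain normal mixture is attainable, if it preserves mass and mean. Then we approximate the given law in the same norm. Mixing the two strategies removes the error of approximation.

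The next lemma writes a holomorphic function as a superposition of normal densities, in which narrow ones have exponentially small weights. It combines the inversion of the heat semigroup by an imaginary Gaussian shift [11] with a cut-off, as in the theory of almost analytic extensions [9].

**Lemma 4.1.** *Let $\|e\|_\eta<\infty$ and $\int e(y)dy=\int ye(y)dy=0$. There is a smooth real function $h$ on $\mathbb R\times(0,\infty)$ such that, with $R=R(m)$,*

$$|h(m,v)|+v|\partial_vh(m,v)|\le C\|e\|_\eta\,\ell(m)\exp\Big(-\frac{\eta^2R^2}{64v}\Big)I_{\{v\le R^2\}}, \tag{4.1}$$

$$\int_0^\infty\!\!\int h(m,v)\,(g_v*\varphi'')(m)\,dm\,dv=\int e\varphi\,dy,\qquad\varphi\in C_c^\infty(\mathbb R). \tag{4.2}$$

*The constant $C$ depends only on $\eta$ and $\Psi$.*

*Proof.* We may assume $\|e\|_\eta=1$. Let

$$U(y)=\int_y^\infty(u-y)e(u)\,du=\int_{-\infty}^y(y-u)e(u)\,du,$$

so that $U''=e$. Use the first expression for $y\ge0$ and the second for $y<0$. Since $\alpha>1$, we get

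$$|U|+R|U'|\le CR^2\ell$$

on the real line. Integration along vertical segments extends $U$ and this bound to $\Sigma_\eta$, with $R$ and $\ell$ evaluated at the real part.

Let $\chi_0$ be smooth and even, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Let $\chi_1$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define

$$\chi(m,y,v)=\chi_0\Big(\frac y{\eta R(m)}\Big)\chi_1\Big(\frac v{R(m)^2}\Big),\qquad F(m,v)=\int U(m+iy)\,\chi\,g_v(y)\,dy,$$

and $h=-(\partial_v+\frac12\partial_m^2)F$. These functions are real.

We have $\partial_m^2U(m+iy)=-\partial_y^2U(m+iy)$ and $\partial_vg_v=\frac12g_v''$. Two integrations by parts in $y$ give

$$h=-\int\Big[U\big(\chi_v+\tfrac12\chi_{mm}-\tfrac12\chi_{yy}\big)g_v-U\chi_yg_v'+U'\chi_mg_v\Big]dy .$$

Every term contains a derivative of $\chi$. The integrand therefore vanishes unless $|y|\le\eta R/2$, $v\le R^2$, and either $|y|\ge\eta R/4$ or $v\ge R^2/2$. On this set

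$$|g_v|+R|g_v'|+v|\partial_vg_v|+vR|\partial_vg_v'|\le CR^{-1}\exp\Big(-\frac{\eta^2R^2}{64v}\Big).$$

Each derivative of $\chi$ in $m$ or $y$ produces a factor $O(R^{-1})$, and each derivative in $v$ a factor $O(R^{-2})$. This proves (4.1).

For $\varphi\in C_c^\infty$,

$$\frac d{dv}\int F(m,v)(g_v*\varphi)(m)\,dm=-\int h(m,v)(g_v*\varphi)(m)\,dm .$$

The integral on the left tends to $\int U\varphi$ as $v\to0$. It tends to zero as $v\to\infty$, because $|F|\le CR\Psi(R)I_{\{R^2\ge v\}}$ and $r\Psi(r)\to0$. Hence $\iint h\,(g_v*\varphi)=\int U\varphi$. The double integral converges absolutely by (4.1), since $|g_v*\varphi|\le Cv^{-1/2}$ and $R\ell$ is integrable. Replacing $\varphi$ by $\varphi''$ we obtain (4.2). ∎

**Proposition 4.1.** *There are a symmetric probability density $p_0$ with $\|p_0\|_{1/4}<\infty$ and a number $\delta_0>0$, depending only on $\eta$ and $\Psi$, with the following property. If*

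$$\bar\rho^2/\rho^2\le\eta^2/64,\qquad\|e\|_\eta\le\delta_0,\qquad\int e\,dy=\int ye\,dy=0,$$

*then $p_0+e$ is an attainable density.*

*Proof.* Put $\epsilon=\eta^2/64$, and let $f$ be the probability density

$$f(a)=c\,a^{-1}\Psi(\sqrt{1+a})\,e^{-1/(2a)},\qquad a>0 .$$

The strategy consists of two neutral steps. Draw $a$ with density $f$, make a step of variance $a/\rho^2$, and observe $m=\sqrt aZ_1$. Then draw $u\in[1,2]$ with a conditional density $k(u|a,m)$, and make a step of variance $\epsilon au-a\bar\rho^2/\rho^2\ge0$. Given $(a,m,u)$, the gain is normal with mean $m$ and variance $\epsilon au$. Thus

$$E\varphi(X)=\int_0^\infty\!\!\int\!\!\int_1^2f(a)g_a(m)\,k(u|a,m)\,(g_{\epsilon au}*\varphi)(m)\,du\,dm\,da. \tag{4.3}$$

For $k\equiv1$ the density of $X$ is

$$p_0=\int_0^\infty\!\!\int_1^2g_{a(1+\epsilon u)}\,f(a)\,du\,da .$$

If $z\in\Sigma_{1/4}$ and $R=R(\mathrm{Re}\,z)$, then $\mathrm{Re}(1+z^2)\ge\frac{15}{16}R^2$. So

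$$|p_0(z)|\le C\int_0^\infty a^{-3/2}\Psi(\sqrt{1+a})\,e^{-R^2/(8a)}da\le C\Psi(R)/R .$$

Here we used $\Psi(\sqrt{1+a})\le C\max(1,(R/\sqrt a)^\beta)\Psi(R)$.

Now take $h$ from Lemma 4.1 and a smooth function $\chi_2$, supported in $(1,2)$, with $\int\chi_2=1$. Set

$$k=1+\partial_uJ,\qquad J(a,m,u)=-\frac{2u\,\chi_2(u)\,h(m,\epsilon au)}{a\,f(a)\,g_a(m)} .$$

We check that $k\ge0$. Let $v=\epsilon au$ and $R=R(m)$. The function $h$ vanishes unless $v\le R^2$, and then $a\le R^2/\epsilon$. For such $a$,

$$a f(a)g_a(m)=c\,a^{-1/2}\Psi(\sqrt{1+a})\,e^{-R^2/(2a)}\ge c\,\ell(m)\,e^{-R^2/(2a)} .$$

The choice of $\epsilon$ gives $\eta^2R^2/(64v)\ge R^2/(2a)$. By (4.1), therefore, $|\partial_uJ|\le C\|e\|_\eta$. For small $\delta_0$ the function $k$ is nonnegative. Its integral over $u\in[1,2]$ is one.

Insert $k$ in (4.3), integrate by parts in $u$, and substitute $v=\epsilon au$ for $a$. By (4.2),

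$$E\varphi(X)-\int p_0\varphi=\int_1^2\chi_2(u)\,du\iint h(m,v)(g_v*\varphi'')(m)\,dm\,dv=\int e\varphi .\qquad∎$$

For the approximation we use the smoothing

$$A_sq(z)=\int q(m)\,g_{sR(m)^2}(z-m)\,dm,\qquad0<s\le1 .$$

**Lemma 4.2.** *If $\|q\|_\eta<\infty$, then $\|A_sq-q\|_{\eta/2}\to0$ as $s\to0$.*

The proof is given in Appendix A.

**Proposition 4.2.** *Let $q$ be a probability density which satisfies (b) and $\|q\|_\eta<\infty$, and let $\delta>0$. For all $\rho<1$ sufficiently close to $1$ there is an attainable density $q_\rho$, with the same mean as $q$, such that $\|q_\rho-q\|_{\eta/2}\le\delta$.*

*Proof.* The function $c_q$ is continuous. By (b) we can choose $t_0>0$ and a deterministic $\psi$, supported in $[t_0,T-t_0]$, such that

$$\int\psi^2dt=1,\qquad c_q\Big(-\theta\int\psi\,dt\Big)=0 .$$

The variable $\xi=F_q^{-1}(\Phi(\int\psi\,dw))$ has density $q$. In its representation (2.4) we have $\xi_0=0$, and $\pi$ vanishes outside $[t_0,T-t_0]$. Put

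$$N=\int_0^T\pi\,dw,\qquad\tau=\int_0^T\pi^2dt,\qquad\Xi=|N|+\sqrt\tau .$$

These variables do not depend on $\rho$. Split $\xi$ into its parts on $\{|\xi|>r\}$ and $\{|\xi|\le r\}$, and apply (2.4) with $k=\alpha'$ and $k=\beta'$ respectively. Since $P(|\xi|>r)\le C\Psi(r)$, the Burkholder–Davis–Gundy inequality and Lemma 2.2 give

$$P(\Xi>r)\le C\Psi(r),\qquad r\ge1. \tag{4.4}$$

In the market with correlation $\rho$ use the same $\pi$. At time $T-t_0$ the conditional mean of the gain is $m=\xi-(1-\rho)N$, and its conditional variance is $\bar\rho^2\tau$. Then make a neutral step of variance $sR(m)^2$. The final gain has mean $E\xi$. Writing

$$K_z(m,\sigma)=g_{\sigma^2+sR(m)^2}(z-m),$$

we see that its density $q_\rho$ and the function $A_sq$ are

$$q_\rho(z)=EK_z(m,\bar\rho\sqrt\tau),\qquad A_sq(z)=EK_z(\xi,0).$$

By Lemma 4.2 we can fix $s$ with $\|A_sq-q\|_{\eta/2}\le\delta/2$. Constants may now depend on $s$.

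Let $z\in\Sigma_\eta$, $R=R(\mathrm{Re}\,z)$ and $V=\sigma^2+sR(m)^2$. We claim that

$$|K_z|+R\,|\nabla_{m,\sigma}K_z|\le CR^{-1}\min\big(1,(\sqrt V/R)^{\beta'}\big). \tag{4.5}$$

Indeed, put $n=(z-m)/\sqrt V$. Since $|\nabla_{m,\sigma}V|\le C\sqrt V$, both $V^{1/2}|K_z|$ and $V|\nabla K_z|$ are bounded by $C(1+|n|^2)|e^{-n^2/2}|$. If $R(m)\ge R/2$, then $V\ge sR^2/4$ and $\mathrm{Im}\,n$ is bounded, so this expression is bounded. If $R(m)<R/2$, then $|\mathrm{Re}\,z-m|\ge R/2\ge2|\mathrm{Im}\,z|$, so it is at most $Ce^{-cR^2/V}$. In both cases (4.5) follows.

The points $(m,\bar\rho\sqrt\tau)$ and $(\xi,0)$ are at distance at most $\bar\rho\,\Xi$. On the segment between them $\sqrt V\le C(R(\xi)+\Xi)$. Use the bound on the gradient in (4.5) when $\Xi\le R\bar\rho^{-1/2}$, and the bound on $K_z$ otherwise. By Lemma 2.2, (4.4) and D),

$$|q_\rho(z)-A_sq(z)|\le\frac CR\Big(\bar\rho^{1/2}\Psi(R)+\Psi(R\bar\rho^{-1/2})\Big)\le C\bar\rho^{1/2}\,\ell(\mathrm{Re}\,z).$$

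It remains to take $\rho$ close to $1$. ∎

*Proof of sufficiency in part 2).* Let (a) and (b) hold, with $\eta\le1/4$. Take $p_0$ and $\delta_0$ from Proposition 4.1, applied with $\eta/2$ in place of $\eta$. For small $\varepsilon>0$ the function

$$q=\frac{p-\varepsilon p_0}{1-\varepsilon}$$

is a probability density, by the lower bound in (a), and $\|q\|_\eta<\infty$.

It also satisfies (b). For $\theta=0$ it is centered. For $\theta\ne0$, note that as $\varepsilon\to0$ it converges to $p$ in $L^1((1+|y|^{\alpha'})dy)$. The quantile functions then converge in $L^{\alpha'}$, and Hölder's inequality gives $c_q(a)\to c_\mu(a)$ for each $a$.

Fix such an $\varepsilon$, and take $q_\rho$ from Proposition 4.2 with $\delta=\varepsilon\delta_0$. The function

$$e=\frac{1-\varepsilon}\varepsilon\,(q-q_\rho)$$

has zero mass and zero mean, and $\|e\|_{\eta/2}\le\delta_0$. For all $\rho$ close to $1$, the density $p_0+e$ is attainable by Proposition 4.1. Finally,

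$$p=\varepsilon(p_0+e)+(1-\varepsilon)q_\rho .$$

Choosing between the two strategies with probabilities $\varepsilon$ and $1-\varepsilon$, as in Remark 2.1, we attain $\mu$. ∎

**Remark 4.1.** If $\theta=0$, the condition $\int\psi=0$ is not needed for a neutral step, and all positions in this section can be taken nonnegative. One can then read $\pi$ as a volatility. In this reading part 2) describes, within the class D), E), the terminal laws of arithmetic stochastic volatility models whose volatility is driven by a Brownian motion with constant correlation $\rho\in(0,1)$ to the price.

## 5. Market model without drift

Assume C) with $\theta=0$. Put $b_t=\int_0^t\pi\,dw$ and $\tau_t=\int_0^t\pi^2du$. Then $X$ has the law of $\rho b_T+\bar\rho\sqrt{\tau_T}\,Z$, with $Z$ independent of $\mathcal G_T$.

By holding the position $(T-t)^{-1/2}$ up to a stopping time, the trader can give $(b_T,\tau_T)$ the law of $(B_\tau,\tau)$. Here $B$ is a Brownian motion and $\tau$ is any finite stopping time of its filtration.

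For $k>1$ let $H(x)=e^{x^2/4}D_k(x)$, where $D_k$ is the parabolic cylinder function. Thus

$$\mathcal LH:=H''-xH'+kH=0,\qquad H(x)\sim x^k\quad(x\to+\infty).$$

Let $x_k>0$ be the largest zero of $H$. This number occurs in Shepp's first passage problem [20] and in the inequalities of Davis [5], whose method we follow. Define

$$h_j(a)=\int_0^\infty y^jg_1(y-a)\,dy\quad(j>-1),\qquad C_k(\rho)=\frac{h_k(x_k\rho/\bar\rho)}{h_k(-x_k\rho/\bar\rho)} .$$

**Proposition 5.1.** *If $k>1$ and $E|X|^k<\infty$, then*

$$E(X^+)^k\le C_k(\rho)\,E(X^-)^k. \tag{5.1}$$

*The constant cannot be decreased.*

*Proof.* Put $a=\rho/\bar\rho$ and $G(x)=h_k(ax)-C_k(\rho)h_k(-ax)$, so that $G(x_k)=0$. We have

$$h_k''(y)=kh_k(y)-yh_k'(y)=k(k-1)h_{k-2}(y).$$

Therefore

$$\mathcal LG(x)=(1+a^2)k(k-1)\big[h_{k-2}(ax)-C_k(\rho)h_{k-2}(-ax)\big].$$

The function $e^{y^2/2}h_j(y)$ increases strictly from $0$ to $\infty$, and so does $h_j(y)/h_j(-y)$. Hence $\mathcal LG$ is negative to the left of some point $x'$ and positive to its right.

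Let $\gamma=G'(x_k)/H'(x_k)$ and $V=\gamma H-G$. The function $Y=e^{-x^2/2}(V'H-VH')$ vanishes at $x_k$ and at $+\infty$, and

$$Y'=-e^{-x^2/2}H\,\mathcal LG .$$

It follows that $x'>x_k$ and that $Y\ge0$ on $[x_k,\infty)$. So $V/H$ increases on this half-line, starting from zero, and $V\ge0$ there.

Let $u=G$ on $(-\infty,x_k]$ and $u=\gamma H$ on $[x_k,\infty)$. Then $u$ is $C^1$ and piecewise $C^2$, with

$$u\ge G,\qquad\mathcal Lu\le0,\qquad|u(x)|\le C(1+|x|^k).$$

By Itô's formula, for $\varepsilon>0$ the process $(\varepsilon+\tau_t)^{k/2}u(b_t/\sqrt{\varepsilon+\tau_t})$ is a local supermartingale. Lemma 2.1 gives $E\tau_T^{k/2}<\infty$, so its supremum in absolute value is integrable. Thus

$$E(\varepsilon+\tau_T)^{k/2}G\big(b_T/\sqrt{\varepsilon+\tau_T}\big)\le\varepsilon^{k/2}u(0).$$

As $\varepsilon\to0$, the left side tends to $\bar\rho^{-k}E[(X^+)^k-C_k(\rho)(X^-)^k]$. This proves (5.1).

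For sharpness take $x>x_k$ and $\tau=\inf\{t\ge1:B_t\le x\sqrt t\}$. On $\{B_1>x\}$ the process $t^{k/2}H(B_t/\sqrt t)$, $1\le t\le\tau$, is a positive local martingale. Hence

$$H(x)\,E[\tau^{k/2};B_1>x]\le E[H(B_1);B_1>x].$$

In particular $E\tau^{k/2}<\infty$. The local martingale is then uniformly integrable, and equality holds. So $I_x=E[\tau^{k/2};B_1>x]$ tends to infinity as $x\downarrow x_k$. Since

$$E(X^\pm)^k=\bar\rho^kh_k(\pm ax)I_x+O(1),$$

the ratio of the two moments tends to $C_k(\rho)$. ∎

For $k=2$ we have $x_2=1$, and (5.1) is a sharp bound for the ratio of the two semivariances.

**Corollary 5.1.** *Let $\alpha>1$, and suppose that $r^\alpha P(\pm X>r)\to c_\pm<\infty$ as $r\to\infty$. Then $c_+\le C_\alpha(\rho)c_-$ and $c_-\le C_\alpha(\rho)c_+$.*

*Proof.* As $k\uparrow\alpha$ we have $(\alpha-k)E(X^\pm)^k\to\alpha c_\pm$ and $C_k(\rho)\to C_\alpha(\rho)$. Apply (5.1) to $X$ and $-X$. ∎

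**Example 5.1.** Consider the Pearson type IV density

$$p(y)=c\,\big(1+(y-y_0)^2\big)^{-(\alpha+1)/2}e^{\nu\arctan(y-y_0)},\qquad\alpha>1,$$

with $y_0$ chosen so that it is centered. It satisfies D), E), (a) and (b). So it is attainable for all $\rho$ close to $1$. By Corollary 5.1 it is not attainable if $C_\alpha(\rho)<e^{\pi|\nu|}$. By part 1) of the Theorem, a different law which coincides with it outside a bounded interval not containing zero is not attainable for any $\rho<1$.

**Example 5.2.** For one family with exponential tails the smallest correlation can be found exactly. Let $c=(1-\rho)/(1+\rho)$ and

$$A_\lambda=E(e^{\lambda X}|\mathcal G_T)=\exp\big(\lambda\rho b_T+\lambda^2\bar\rho^2\tau_T/2\big).$$

Comparison of the exponents gives

$$A_{-c\lambda}=A_\lambda^c\,\Big[\exp\big(-(1-\rho)\lambda b_T-(1-\rho)^2\lambda^2\tau_T/2\big)\Big]^{1-c}.$$

The expression in square brackets has expectation at most one. By Hölder's inequality, for every strategy and every real $\lambda$,

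$$Ee^{-c\lambda X}\le(Ee^{\lambda X})^c. \tag{5.2}$$

A normal inverse Gaussian law [1] with steepness $\alpha_0$ and asymmetry $\beta_0$, $|\beta_0|<\alpha_0$, has exponential moments exactly on $[-\alpha_0-\beta_0,\alpha_0-\beta_0]$. By (5.2) it can be attainable only if $|\beta_0|/\alpha_0\le\rho$.

Conversely, stop when $B_t+\gamma t$ reaches $d$, where $\gamma,d>0$. The gain $\rho d-\rho\gamma\tau+\bar\rho\sqrt\tau Z$ is centered and normal inverse Gaussian. Its parameters are $\alpha_0=\gamma/\bar\rho^2$, $\beta_0=-\rho\alpha_0$ and scale $\bar\rho d$. Reversing the position changes the sign of $\beta_0$. The trader can also imitate any smaller correlation by adding independent noise to $w$. Hence a centered law of this family is attainable if and only if $|\beta_0|/\alpha_0\le\rho$.

## A. Appendix

*Proof of Lemma 4.2.* Substitute $z=\sinh\zeta$ and $m=\sinh u$. Every $z\in\Sigma_{\eta/2}$ is obtained with $|\mathrm{Im}\,\zeta|\le\phi:=\arcsin(\eta/2)$. The wider strip $|\mathrm{Im}\,u|<\arctan\eta$ is mapped into $\Sigma_\eta$.

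Put $Q(u)=q(\sinh u)$ and $l(u)=\ell(\sinh\mathrm{Re}\,u)$. By D) and Cauchy's estimate, $|Q|+|Q'|\le Cl$ for $|\mathrm{Im}\,u|\le\phi$. We have

$$A_sq(z)=\int Q(u)\,g_s(J)\,du,\qquad J=\frac{\sinh\zeta-\sinh u}{\cosh u}.$$

As $\mathrm{Re}\,u\to\pm\infty$, $J$ stays bounded and $Q$ decays exponentially. So we may move the contour to the line $\mathrm{Im}\,u=\mathrm{Im}\,\zeta$. On this line

$$J=2\sinh\frac{\zeta-u}2\cdot\frac{\cosh((\zeta+u)/2)}{\cosh u}.$$

The first factor is real. The argument of the second is at most $2\phi<\pi/6$ in absolute value. Therefore

$$|g_s(J)|\le s^{-1/2}e^{-|J|^2/(4s)},\qquad|J|\asymp\frac{|\sinh\mathrm{Re}\,\zeta-\sinh\mathrm{Re}\,u|}{\cosh\mathrm{Re}\,u}\ge c\min(1,|u-\zeta|).$$

Fix a small $\delta>0$. For $|u-\zeta|\le\delta$ we have

$$|J|\asymp|u-\zeta|,\qquad\frac{dJ}{du}=-1-J\tanh u=-1+O(\delta),\qquad Q(u)=Q(\zeta)+O(\delta)l(\zeta).$$

This part of the integral is thus $-Q(\zeta)\int g_s(J)\,dJ+O(\delta)l(\zeta)$. The path of $J$ runs from the sector $|\arg J|\le2\phi$ to the opposite sector, and its endpoints have modulus at least $c\delta$. Hence $-\int g_s(J)\,dJ\to1$ as $s\to0$, uniformly in $\zeta$.

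For the remaining part we use $\cosh\mathrm{Re}\,\zeta/\cosh\mathrm{Re}\,u\le1+C|J|$. Together with D), this gives

$$l(u)\le C\,l(\zeta)\,(1+|J|)^{\beta+2}\exp\big(-\big||\mathrm{Re}\,u|-|\mathrm{Re}\,\zeta|\big|\big).$$

The integral over $|u-\zeta|>\delta$ is consequently at most

$$C\,l(\zeta)\sup_{x\ge c\delta}(1+x)^{\beta+2}s^{-1/2}e^{-x^2/(4s)},$$

and the supremum tends to zero with $s$. Since $l(\zeta)\asymp\ell(\mathrm{Re}\,z)$, we obtain $\limsup_{s\to0}\|A_sq-q\|_{\eta/2}\le C\delta$. Let $\delta\to0$. ∎

## References

[1] O. E. Barndorff-Nielsen, Normal inverse Gaussian distributions and stochastic volatility modelling. *Scand. J. Statist.* 24 (1997).

[2] D. L. Burkholder, Distribution function inequalities for martingales. *Ann. Probab.* 1 (1973).

[3] D. Covello and M. Santacroce, Power utility maximization under partial information: some convergence results. *Stochastic Process. Appl.* 120 (2010).

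[4] C. Cuchiero, I. Klein and J. Teichmann, A fundamental theorem of asset pricing for continuous time large financial markets in a two filtration setting. arXiv:1705.02087.

[5] B. Davis, On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43 (1976).

[6] G. B. Di Masi, E. Platen and W. J. Runggaldier, Hedging of options under discrete observation on assets with stochastic volatility. *Seminar on Stochastic Analysis, Random Fields and Applications*, Birkhäuser, 1995.

[7] R. M. Dudley, Wiener functionals as Itô integrals. *Ann. Probab.* 5 (1977).

[8] P. H. Dybvig, Distributional analysis of portfolio choice. *J. Business* 61 (1988).

[9] E. M. Dyn'kin, The pseudoanalytic extension. *J. Anal. Math.* 60 (1993).

[10] N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance. *Math. Finance* 7 (1997).

[11] I. I. Hirschman and D. V. Widder, *The Convolution Transform*. Princeton University Press, 1955.

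[12] V. Makogin, A. Melnikov and Y. Mishura, On mean-variance hedging under partial observations and terminal wealth constraints. arXiv:1704.06550.

[13] M. Mania and M. Santacroce, Exponential utility maximization under partial information. *Finance Stoch.* 14 (2010).

[14] M. Mania, R. Tevzadze and T. Toronjadze, Mean-variance hedging under partial information. arXiv:math/0703424.

[15] M. Mania, R. Tevzadze and T. Toronjadze, $L^2$-approximating pricing under restricted information. arXiv:0708.4095.

[16] J. Obłój, The Skorokhod embedding problem and its offspring. *Probab. Surv.* 1 (2004).

[17] M. Romano and N. Touzi, Contingent claims and market completeness in a stochastic volatility model. *Math. Finance* 7 (1997).

[18] I. J. Schoenberg, Metric spaces and completely monotone functions. *Ann. of Math.* 39 (1938).

[19] M. Schweizer, Risk-minimizing hedging strategies under restricted information. *Math. Finance* 4 (1994).

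[20] L. A. Shepp, A first passage problem for the Wiener process. *Ann. Math. Statist.* 38 (1967).
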